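\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{When Two Billing Tiers Suffice in the Internet of Things}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Internet of Things (IoT) service needs $n$ complementary providers. One of them, the IoT service provider (IoTSP), earns advertisement revenue but cannot quote a negative price. Each provider bills either the end-users or another provider. Ghosh and Sarkar compared three billing models (push, pull and hybrid) for three providers and linear demand. We ask which billing model maximizes demand when $n\ge 3$ is arbitrary and demand is nonlinear. In place of the usual sign conditions on individual higher derivatives we assume regularity, which means that the derived demand slopes downward at every tier.

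When wholesale prices are public and demand is concave, push or pull is optimal among all regular models in which the IoTSP bills the end-users and no other provider that does so has suppliers. When wholesale prices are confidential, demand is concave and the serial chain of all $n$ providers is regular, a two-tier model is optimal among all billing models. Providers should then move from the end-user's bill to the IoTSP's bill one at a time, at explicit thresholds of the advertisement revenue. Already for $n=3$, concavity cannot be relaxed to $\rho$-concavity for any $\rho<1$. For log-concave demand, the total margin in the same two classes is at least $K_n\sim\sqrt{\pi n/2}$ times the monopoly margin, and the explicit constant $K_n$ is sharp. For some log-concave demands a regular chain serves $e^{n-O(\sqrt n)}$ times as many end-users as push or pull.
\end{abstract}

\section{Introduction}
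\subsection{Motivation}
A connected device is useful only if several firms serve it together. Each firm adds a margin, and the margins restrict adoption. Advertisement revenue can offset them, but it accrues to one firm and reaches the end-users only through that firm's price. Once this price is zero, further revenue does nothing to the other bills that an end-user pays. The reach of the service therefore depends on who bills whom.

\subsection{Entities and billing models}
Ghosh and Sarkar \cite{gs} studied an IoT service provider (IoTSP), a wireless provider and a cloud provider. In their \emph{pull} model all three bill the end-users. In their \emph{push} model the other two bill the IoTSP. In their \emph{hybrid} model only the cloud provider does so. For linear demand, they found that pull has the largest demand when the advertisement revenue is low, and push when it is high. They left nonlinear demand open.

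There are many other arrangements. The wireless provider may bill the cloud provider, which in turn bills the IoTSP. Licensors and data vendors add further tiers. With $n$ providers there are $(n+1)^{n-1}$ billing models.

\subsection{Technical Challenges and Objectives}
We address two questions.
\begin{itemize}
\item Which billing model has the largest demand, and how does the answer depend on the advertisement revenue?
\item For which demand curves can a policy maker ignore models with more than two tiers?
\end{itemize}
The difficulty is that the margin of a provider $j$ tiers from the end-users involves $j$ derivatives of the demand curve. Concavity controls only two of them. Even under concave demand, a provider far upstream may take a smaller margin than one that bills the end-users. Moving providers one at a time therefore does not settle the comparison. We instead bound the sum of the margins, using the fact that the derived demands slope downward at all higher prices.

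\subsection{Our Contributions}
\subsubsection{Problem Formulation}
We extend the game of \cite{gs} to $n\ge3$ providers and a smooth demand curve with a light tail. A provider quotes its price after its suppliers do. Wholesale prices are either public, as in \cite{gs} (Section~\ref{sec:pub}), or confidential (Section~\ref{sec:conf}). We study pure equilibria and exclude no-trade coordination failures. A model is \emph{regular} if the derived demand slopes downward at every tier. It is \emph{rooted} if the IoTSP bills the end-users and no other provider that does so has suppliers.

\subsubsection{Results}
For concave demand we show the following.
\begin{itemize}
\item With public prices, push has at least the demand of every rooted regular model other than pull (Theorem~\ref{thm:pushpull}). The key step is a sharp inequality for the total margin of any regular hierarchy with at least two tiers (Theorem~\ref{thm:margin}).
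\item With confidential prices and a regular $n$-provider chain, a model with at most two tiers is optimal among all $(n+1)^{n-1}$ models. We identify it for every advertisement revenue (Theorem~\ref{thm:conf}). Each hybrid model beats both push and pull on an interval of revenues.
\end{itemize}
We then determine how far these conclusions extend.
\begin{itemize}
\item For $n=3$ they fail under $\rho$-concave demand for every $\rho<1$. Under log-concave demand they can fail by a factor $e^{n-O(\sqrt n)}$. With public prices they can also fail without regularity (Theorem~\ref{thm:limits}).
\item In the two classes above, a free service needs at least $2n-1$ times the advertisement revenue that an integrated firm would need if demand is concave. If demand is log-concave, the factor is $K_n\sim\sqrt{\pi n/2}$. Both factors are sharp (Theorem~\ref{thm:K}).
\end{itemize}

\subsection{Related Literature}
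Simultaneous and sequential pricing of complements go back to Cournot \cite{cournot} and Spengler \cite{spengler}. For two tiers, the role of demand curvature is well understood \cite{br,wf}. The recursion for derived demand over many tiers is also known \cite{fw}. Hierarchical Stackelberg oligopoly has the same payoff structure, and it has been compared with Cournot oligopoly for special demand families \cite{ae,jms}. Jullien and Bouvard \cite{jb} show that cost sharing between a content provider and a network operator can lower overall prices when the former monetizes its users well.

The closest work is by Hinnosaar \cite{h1,h2}. He solves sequential contests and pricing networks through inverted best responses, and Theorem~\ref{thm:eq} adapts his method to the price floor. His ranking of hierarchies assumes strategic substitutability of every order up to the depth of the hierarchy \cite[Condition 2]{h1}, or multiple monotonicity of $-D/D'$ \cite[Assumption 3]{h2}. Under such conditions every term in (\ref{eq:M}) below is nonnegative, and hierarchies can be compared term by term. He also shows that small perturbations of linear demand can change a leader's action greatly \cite{h3}. Our regularity is the analogue of the monotonicity condition that he uses for existence and uniqueness \cite[Condition 1]{h1}, and it allows the higher terms in (\ref{eq:M}) to be negative. To our knowledge, the optimal billing model has not been determined under this weaker assumption, nor has concavity been identified as the boundary.

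Lemma~\ref{lem:rep} iterates the fact that price is an average of marginal revenue \cite{bulow}. It is a relative of Williamson's representation of multiply monotone functions \cite{williamson}. Lemma~\ref{lem:psi} uses the variation diminishing property of exponential kernels \cite{karlin}.

\emph{All proofs are in the Appendix.}

\section{Providers, Prices and Demand}\label{sec:model}
There are $n\ge3$ providers with no production costs, and each end-user needs all of them. The IoTSP earns $r\ge0$ per end-user from advertisers; in \cite{gs}, $r=ba_1$. In a \emph{billing model}, each provider quotes a nonnegative price per end-user to exactly one party, either the end-users or another provider, and there are no cycles. The \emph{suppliers} of a provider are those that bill it.

Tier $1$ consists of the providers that bill the end-users, and tier $j+1$ of those that bill a member of tier $j$. The tier sizes are $n_1,\dots,n_T$, with sum $n$. Let $H_k$, $0\le k\le n-1$, be the model in which $k$ providers bill the IoTSP and the other $n-k$, including the IoTSP, bill the end-users. Thus $H_0$ is \emph{pull}, $H_{n-1}$ is \emph{push}, and the rest are \emph{hybrid}. The \emph{chain} has one provider in each of $n$ tiers, with the IoTSP in tier $1$.

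The \emph{margin} $y_i$ of provider $i$ is its price minus the prices of its suppliers, plus $r$ if it is the IoTSP. Let $p$ be the sum of the prices in tier $1$. Then $\sum_i y_i=p+r$, and the payoff of provider $i$ is $y_iD(p)$.

The demand $D$ is continuous. It decreases strictly from $D_{max}$ to $0$ on $[0,\bar p)$, where $\bar p\le\infty$, and vanishes beyond $\bar p$. Define $P:[0,\infty)\to[0,\bar p)$ by
\[
D(P(z))=D_{max}e^{-z}.
\]
We call $z$ the \emph{outcome}. A smaller outcome means a larger demand, and $z=0$ means a free service. Throughout, $P$ is smooth, $P'>0$, and $P(z)=o(e^{\epsilon z})$ for every $\epsilon>0$. The quantity $P'=-D/D'$ is the \emph{monopoly margin} at the price $P$. Let
\[
\sigma(z)=-P''(z)/P'(z).
\]
For $\rho>0$, demand is \emph{$\rho$-concave} if $D^\rho$ is concave on $[0,\bar p)$. This is equivalent to $\sigma\ge\rho$. In particular, demand is concave if and only if $\sigma\ge1$. It is log-concave if and only if $\sigma\ge0$.

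Write $\partial=d/dz$. The derived inverse demands are
\[
P_0=P,\qquad P_j=(1-n_j\partial)P_{j-1}\quad(1\le j\le T).
\]
With $e_k$ the elementary symmetric polynomials of the tier sizes, the \emph{total margin function} is
\begin{equation}\label{eq:M}
M=P-P_T=\sum_{j=1}^T n_jP_{j-1}'=\sum_{k=1}^T e_k\,(-1)^{k-1}P^{(k)}.
\end{equation}
It does not depend on the order of the sizes. For tiers of size one we write $R_j=(1-\partial)^jP$ and $m_j=R_j'$. For push,
\[
M_{push}=nP'-(n-1)P''=m_0+(n-1)m_1.
\]
We denote by $\alpha_l$ the solution of $P(z)=lP'(z)$; it is unique wherever we use it.

\begin{defn}
Demand is \emph{regular for} $(n_1,\dots,n_T)$ if $P_1,\dots,P_T$ are strictly increasing. We then also call a model with these tier sizes regular.
\end{defn}

The chain is regular exactly when each of its providers faces a decreasing marginal revenue. The demands $D_{max}(1-p/\bar p)^{1/\rho}$ are regular for all sizes. The next lemma describes regular demands in general.

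Let $E_1,\dots,E_T$ be independent exponential random variables with mean one. Let $S_j=\sum_{i\ge j}n_iE_i$ have density $f_j$. Write $S=S_1$, $f=f_1$ and $\bar F(t)=1-F(t)=\Pr(S>t)$.

\begin{Lemma}\label{lem:rep}
Let demand be regular for $(n_1,\dots,n_T)$, and let $w=P_T'$. Then $P(z)=\E P_T(z+S)$, every $P_j$ tends to $\bar p$, and for $1\le j\le T$,
\begin{equation}\label{eq:rep}
P_{j-1}'(z)=\int_0^\infty f_j(t)w(z+t)\,dt>0,\qquad M(z)=\int_0^\infty\bar F(t)w(z+t)\,dt.
\end{equation}
If $T\ge2$, then also $-P''(z)=\int_0^\infty f'(t)w(z+t)\,dt$. Conversely, every bounded smooth $w>0$ arises in this way, from $P(z)=\int_0^z\E w(s+S)\,ds$.
\end{Lemma}

Write $(x)_k=x(x-1)\cdots(x-k+1)$, with $(x)_0=1$.

\begin{Lemma}\label{lem:jensen}
Let demand be regular for $(n_1,\dots,n_T)$ with $T\ge2$, and let $b$ be an integer with $1\le b\le\min_jn_j$. Then demand is regular for the $T$ sizes $(b,\dots,b)$, and
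\begin{equation}\label{eq:jensen}
(1-b\partial)^kP'\ \ge\ \frac{(T-1)_k}{(T-1)^k}\,(1+b\sigma)^kP'\qquad(0\le k\le T-1).
\end{equation}
\end{Lemma}

\section{Public Wholesale Prices}\label{sec:pub}
\subsection{System Model}
This section concerns rooted models, which include the three models of \cite{gs} and every supply tree above the IoTSP. The tiers move in the order $T,\dots,1$. The members of a tier move in parallel and see all earlier prices.

If $\bar p<\infty$, two providers can block trade by both quoting prohibitive prices. To exclude this, call a pure subgame perfect Nash equilibrium (SPNE) \emph{active} if, after every history, the moving tier plays a Nash equilibrium (NE) with positive demand whenever it has one, given the play of the later tiers.

\subsection{Results}
In summary:
\begin{itemize}
\item A rooted regular model has a unique equilibrium demand.
\item Under concave demand, no regular model with two or more tiers has a smaller total margin function than push.
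\item Among rooted regular models, only pull can then have a larger demand than push.
\end{itemize}

\subsubsection{Equilibrium}
\begin{Theorem}\label{thm:eq}
A rooted regular model has an active SPNE, and every active SPNE has the outcome
\[
z^*=\min\{z\ge\alpha_{n_1-1}:\ P(z)+r\ge M(z)\}.
\]
If $T\ge2$, the margin of the IoTSP is $P'(z^*)$.
\end{Theorem}

When the end-users receive a single bill, regularity is also necessary for the outcome to be determinate. In the next lemma only, $r$ may be negative, as it would be net of a production cost.

\begin{Lemma}\label{lem:unique}
Suppose that a rooted model with $n_1=1$ is not regular. Then for some real $r$, some subgame has two active SPNEs with different demands.
\end{Lemma}

\subsubsection{The optimal model}
\begin{Theorem}\label{thm:margin}
Let demand be regular for $(n_1,\dots,n_T)$, where $T\ge2$ and $\sum_jn_j=n$. At every $z$ with $\sigma(z)\ge1$,
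\[
M(z)\ge M_{push}(z).
\]
\end{Theorem}

\begin{Theorem}\label{thm:pushpull}
Let demand be concave and let $r\ge0$.
\begin{enumerate}
\item Take any rooted regular model other than pull. Then push has an active SPNE, and each such SPNE has at least the demand of that model.
\item Pull is regular. Suppose that push is regular too, and let $r^*=P'(\alpha_{n-1})-(n-1)P''(\alpha_{n-1})$. Among all rooted regular models, pull maximizes demand when $r\le r^*$, and push maximizes it when $r\ge r^*$.
\end{enumerate}
\end{Theorem}

\begin{corollary}\label{cor:pay}
In part 1 of Theorem~\ref{thm:pushpull}, push also gives weakly higher consumer surplus, IoTSP payoff and total payoff of the providers.
\end{corollary}

\section{Confidential Wholesale Prices}\label{sec:conf}
\subsection{System Model}
We now allow every billing model, and the IoTSP may be in any tier. A provider sees only the prices quoted to it. Its strategy maps their sum to its own price.

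As in the supply trees of \cite{h2}, beliefs are passive. A provider expects those on its path to the end-users to respond according to their strategies. It expects all other prices quoted to them, or to the end-users, to stay at their equilibrium values. An \emph{equilibrium} is a strategy profile with positive demand in which each provider best responds, under these beliefs, to every sum that it can observe. For pull, push and the chain, the equilibrium outcomes are the same as with public prices.

\subsection{Results}
For concave demand and a regular chain:
\begin{itemize}
\item Every model is weakly improved by flattening it to some $H_k$.
\item The best $k$ rises from $0$ to $n-1$, one step at a time, as $r$ grows.
\end{itemize}

\subsubsection{Equilibrium}
\begin{Lemma}\label{lem:conf}
Suppose that the chain of $n$ providers is regular. In every equilibrium of every billing model, with outcome $z$, each provider in tier $j$ has a margin of at least $m_{j-1}(z)$.
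\end{Lemma}

\subsubsection{The optimal model}
\begin{Theorem}\label{thm:conf}
Suppose that demand is concave and the chain of $n$ providers is regular.
\begin{enumerate}
\item $H_k$ has an equilibrium, and every equilibrium of $H_k$ has the outcome $z_k$, the least $z\ge0$ with
\begin{equation}\label{eq:Hk}
P(z)\ge(n-1-k)m_0(z)\quad\text{and}\quad P(z)+r\ge(n-k)m_0(z)+km_1(z).
\end{equation}
\item Take any billing model in which the IoTSP has $k$ direct or indirect suppliers. Each of its equilibria has at most the demand of $H_k$.
\item Let $\theta_0=0$, $\theta_n=\infty$, and
\[
\theta_k=k\,m_1(\alpha_{n-k})\qquad(1\le k\le n-1).
\]
These thresholds increase strictly. For $\theta_k\le r\le\theta_{k+1}$, $H_k$ maximizes demand among all billing models. For $\theta_k<r<\theta_{k+1}$, it strictly beats every other $H_l$.
\end{enumerate}
\end{Theorem}

Moving a provider to the IoTSP's bill lets the advertisement revenue pay for it. The move also raises its margin from $m_0$ to at least $m_1$. The threshold $\theta_k$ is the revenue at which the $k$th such move starts to pay.

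\section{Comparison with Deeper Models beyond Concavity}\label{sec:comp}
Call an equilibrium \emph{covered} if it is an active SPNE of a rooted regular model with public prices, or an equilibrium of any model with confidential prices when the chain is regular. Under log-concave demand, a single integrated firm gives the service away exactly when $r\ge P'(0)$. Define
\[
K_n=\sum_{k=0}^{n-1}\frac{(n-1)_k}{(n-1)^k}.
\]
This is $1+Q(n-1)$, where $Q$ is Ramanujan's function, so $K_n=\sqrt{\pi n/2}+O(1)$ \cite{flajolet}.

\begin{Theorem}\label{thm:K}
Under log-concave demand, every covered equilibrium satisfies $P(z)+r\ge K_nP'(z)$. In particular, a free service requires $r\ge K_nP'(0)$. Under concave demand, it requires $r\ge(2n-1)P'(0)$. For each $n$, neither constant can be increased.
\end{Theorem}

Under log-concave demand, the total margin function of pull or push is at least $nP'$. The gap between $n$ and $K_n$ can have a large effect on demand. In parts 1 and 2 below, the models $H_k$ have confidential prices.

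\begin{Theorem}\label{thm:limits}
\begin{enumerate}
\item Let $n=3$ and $0<\rho<1$. There are a $\rho$-concave demand and an $r>0$ for which the chain is regular and its service is free, while no equilibrium of any $H_k$ gives a free service.
\item Let $n\ge17$, $0\le r\le3\sqrt n$ and $0<\delta\le1$. There is a log-concave demand for which the chain is regular and has demand at least $e^{-\delta}D_{max}$, while every equilibrium of every $H_k$ has demand at most $e^{-n+4\sqrt n}D_{max}$. Conversely, under any log-concave demand, no covered equilibrium has more than $e^{n-1}$ times the demand of pull.
\item Let prices be public. There are a concave demand and an $r>0$ for which the rooted model with sizes $(1,1,1,4)$ has an active SPNE with a free service, while push with $n=7$ has none. Thus regularity cannot be dropped from Theorem~\ref{thm:pushpull}.
\end{enumerate}
\end{Theorem}

\section{Numerical Illustration}
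Take the demand $D_{max}-dp$ of \cite{gs}, and put $x=dr/D_{max}$. With public prices, $r^*=D_{max}/d$ for every $n$. This is the threshold found in \cite{gs} for three providers. With confidential prices, $H_k$ serves the fraction
\[
\min\Big\{\frac{1+x}{n+1+k},\ \frac1{n-k}\Big\}
\]
of the market, and $\theta_k=2kD_{max}/(d(n-k+1))$ for $1\le k\le n-1$. For $n=3$, the hybrid model beats push and pull when $2/3<x<2$. For $n=10$ and $x=1$, the optimal model $H_3$ serves $1/7$ of the market, whereas push and pull serve $1/10$. Table~\ref{tab} lists the constants of Theorem~\ref{thm:K}.

\begin{table}[h]
\centering
\caption{Infimum of $r/P'(0)$ over covered equilibria with a free service.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
Number of providers & 3 & 4 & 5 & 10\\ \hline
Concave demand & 5 & 7 & 9 & 19\\ \hline
Log-concave demand & 2.50 & 2.89 & 3.22 & 4.46\\ \hline
\end{tabular}
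\end{table}

\section{Future Work}
With public prices we have not treated models that are not rooted. There the price floor also affects suppliers outside the IoTSP's tree, and Theorem~\ref{thm:eq} does not apply. We have also fixed the order of moves, kept one provider of each kind, and taken $r$ as given. Finally, we do not know whether Theorem~\ref{thm:margin} extends to the general influence networks of \cite{h2}, where the operator in (\ref{eq:M}) need not factor as it does here.

\appendix
We normalize $D_{max}=1$.

\subsection{Proofs of Results in Section~\ref{sec:model}}
\textit{Proof of Lemma~\ref{lem:rep}:}
By regularity, $P_j(0)\le P_j\le P$, so each $P_j$ grows subexponentially. Integrating $(e^{-z/n_j}P_{j-1})'=-e^{-z/n_j}P_j/n_j$ from $z$ to $\infty$ gives $P_{j-1}(z)=\E P_j(z+n_jE_j)$. Hence $P(z)=\E P_T(z+S)\le\sup P_T$. Since $P_T\le P_j\le P$, every $P_j$ tends to $\bar p$.

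By Tonelli's theorem, $M(z)=\E[P_T(z+S)-P_T(z)]$ has the form in (\ref{eq:rep}). In the same way,
\[
n_jP_{j-1}'(z)=P_{j-1}(z)-P_j(z)=\int_0^\infty e^{-t/n_j}P_j'(z+t)\,dt.
\]
Iterating gives the first formula in (\ref{eq:rep}). The integral is positive because $w\ge0$ is continuous and vanishes on no interval.

On $[0,\infty)$, $f$ is a decaying exponential polynomial, and $f(0)=0$ if $T\ge2$. Differentiating $P'(z)=\int_z^\infty f(s-z)w(s)\,ds$ gives the formula for $P''$.

For the converse, $u(z)=\E v(z+n_jE_j)$ implies $u-n_ju'=v$. So the stated $P$ has $P_j'(z)=\E w(z+S_{j+1})>0$, where $S_{T+1}=0$.\qed

\textit{Proof of Lemma~\ref{lem:jensen}:}
The identity
\[
\frac1{1+n_js}=\frac1{1+bs}\Big(\frac b{n_j}+\frac{1-b/n_j}{1+n_js}\Big)
\]
of Laplace transforms shows that $S$ has the law of $b(E_1+\dots+E_T)+Z$. Here $Z\ge0$ is independent of the $E_j$ and has an exponential moment. The function $G(z)=\E P_T(z+Z)$ is continuous and strictly increasing, and
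\[
(1-b\partial)^kP(z)=\E\, G\big(z+b(E_{k+1}+\dots+E_T)\big)\qquad(0\le k\le T).
\]
This proves regularity.

Now apply Lemma~\ref{lem:rep} to the sizes $(b,\dots,b)$. The $f_j$ are gamma densities, and $f_{k+1}(t)/f(t)=(T-1)_k(b/t)^k$. Let $X=b/t$, where $t$ has the density $f(t)w(z+t)/P'(z)$. Then $(1-b\partial)^kP'=(T-1)_kP'\,\E X^k$. The case $k=1$ gives $\E X=(1+b\sigma)/(T-1)$, and Jensen's inequality gives (\ref{eq:jensen}).\qed

\subsection{Proofs of Results in Section~\ref{sec:pub}}
\textit{Proof of Theorem~\ref{thm:eq}:}
Let $\alpha=\alpha_{n_1-1}$. It is well defined because $P-(n_1-1)P'$ is a convex combination of $P$ and $P_1$, is nonpositive at $0$, and tends to $\bar p$. Similarly, $P_{j-1}-P_{j-1}'$ is a convex combination of $P_{j-1}$ and $P_j$, so it is increasing.

We show by induction that if the prices quoted to tier $j$ sum to $W$, then the outcome is
\begin{equation}\label{eq:ind}
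\min\{z\ge\alpha:\ P_j(z)+r\ge W\},
\end{equation}
with zero demand if the set is empty. We treat tier $1$ (Step 1), a higher tier (Step 2) and the empty case (Step 3). The theorem is the case $j=T$, $W=0$.

\emph{Step 1:} A provider in tier $1$ with margin $y$ that moves the outcome from $z$ to $z'$ earns $(y+P(z')-P(z))e^{-z'}$. Since $P-P'$ increases, its price is optimal if and only if $y\ge P'(z)$, with equality if the price is positive. For a provider other than the IoTSP, price and margin coincide, so it quotes $P'(z)$. The IoTSP then quotes $P(z)-(n_1-1)P'(z)$, which is nonnegative exactly when $z\ge\alpha$. Its condition reads $P_1(z)+r\ge W$, with equality if $z>\alpha$. This gives (\ref{eq:ind}).

\emph{Step 2:} Let $j\ge2$, $R=P_{j-1}$ and $k=n_j$. Consider an NE of tier $j$ with outcome $z$. Its prices sum to $R(z)+r$, since otherwise a provider could raise its price without losing demand. A provider with margin $y$ that induces $z'\ge\alpha$ earns at most
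\[
(y+R(z')-R(z))e^{-z'},
\]
and it attains this amount if the required price is nonnegative. Upward deviations give $y\ge R'(z)>0$. All prices are thus positive, and downward deviations give $y=R'(z)$ if $z>\alpha$. Summing over the tier,
\begin{equation}\label{eq:stage}
R(z)-kR'(z)+r\ge W,\quad\text{with equality if }z>\alpha.
\end{equation}
Conversely, suppose that $z\ge\alpha$ satisfies (\ref{eq:stage}). Give each provider the margin $y=(R(z)+r-W)/k$. The derivative of the deviation payoff has the sign of $R(z)-y-(R-R')(z')$, which decreases in $z'$. Hence this profile is an NE.

So far we have used only the induction hypothesis, $R'>0$, and the fact that $R-R'$ increases. Since $P_j=R-kR'$ increases strictly, (\ref{eq:stage}) gives (\ref{eq:ind}). If $T\ge2$, tier $2$ charges $P_1(z^*)+r$ in total, which leaves the IoTSP the margin $P'(z^*)$.

\emph{Step 3:} The set in (\ref{eq:ind}) is empty exactly when $W\ge\bar p+r$. Steps 1 and 2 then rule out an NE with positive demand. Zero margins form an NE with zero demand, because only a negative margin can restore demand.\qed

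\textit{Proof of Lemma~\ref{lem:unique}:}
Let $j$ be the first index for which $P_j$ is not strictly increasing. Put $R=P_{j-1}$ and $k=n_j$, and take the subgame in which all prices before tier $j$ are zero. Formula (\ref{eq:ind}) holds for the later tiers and every real $r$.

For $c<\bar p$, let $Z(c)$ be the set of maximizers of $(R(z)-c)e^{-z}$ over $z\ge0$. This correspondence is nonempty, compact valued and nondecreasing, and it has a closed graph. It equals $\{0\}$ for very negative $c$ and tends to $\infty$ as $c\to\bar p$. If $z\in Z(c)$, then equal margins $R(z)-c>0$ form an NE with outcome $z$ for $r=(k-1)R(z)-kc$.

\emph{Case i:} Some $Z(c_0)$ contains $z_1<z_2$. Then $z_2$ is an outcome for $r=(k-1)R(z_2)-kc_0$. The map $z\mapsto\min Z\big(((k-1)R(z)-r)/k\big)$ is nondecreasing and sends $[0,z_1]$ into itself. By Tarski's theorem it has a fixed point, which is a second outcome. This is the monotonicity argument familiar from symmetric Cournot games \cite{rs}.

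\emph{Case ii:} $Z$ is single valued. Then it is continuous and onto $[0,\infty)$. By the first order condition, each $z>0$ is an outcome for $r=-P_j(z)$. By the closed graph and monotonicity of $Z$, the outcome $0$ occurs for every $r\ge-P_j(0)$. Now $P_j$ either takes some value twice or decreases strictly. Either possibility gives two outcomes for one $r$.\qed

We need two lemmas for Theorem~\ref{thm:margin}. Let $T\ge2$. As a convolution of exponential densities, $f$ is log-concave and analytic on $(0,\infty)$. The ratio $f'/f$ therefore decreases strictly, from $+\infty$ to $-1/\max_jn_j$. Define $\psi$ on this range by
\[
\psi\big(f'(t)/f(t)\big)=\bar F(t)/f(t).
\]

\begin{Lemma}\label{lem:psi}
The function $\psi$ is nondecreasing and convex. Regular demand satisfies $M(z)\ge\psi(\sigma(z))P'(z)$.
\end{Lemma}

\textit{Proof:}
By log-concavity, $\bar F(t)/f(t)=\int_0^\infty f(t+s)/f(t)\,ds$ is nonincreasing in $t$. So $\psi$ is nondecreasing.

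Suppose that $\psi$ is not convex. Raising a suitable chord slightly, we find $c$ and $\lambda$ such that $u=\bar F-cf-\lambda f'$ has the signs $-,+,-$ at three increasing positive points. As $u=1$ on $t<0$, it has at least three sign changes on the real line.

Let $u_2$ be the same expression for $n_1E_1+n_2E_2$. It equals $1$ on $t<0$. On $t>0$ it solves $(1+n_1\partial)(1+n_2\partial)u_2=0$, so it changes sign at most once there. Thus $u_2$ has at most two sign changes.

Now $u$ is obtained from $u_2$ by $T-2$ convolutions with exponential densities. Such a convolution cannot add sign changes. Indeed, suppose that $e^{t/a}v(t)=a^{-1}\int_{-\infty}^te^{s/a}g(s)\,ds$ alternates in sign at $t_0<\dots<t_l$. Then so do the integrals of $e^{s/a}g(s)$ over $(-\infty,t_0],[t_0,t_1],\dots,[t_{l-1},t_l]$. This contradiction proves convexity.

Under the density $f(t)w(z+t)/P'(z)$, Lemma~\ref{lem:rep} shows that $f'/f$ has mean $\sigma(z)$ and $\bar F/f$ has mean $M(z)/P'(z)$. Jensen's inequality completes the proof.\qed

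\begin{Lemma}\label{lem:fourier}
If $T\ge4$, then $|f'|\le 1/(\pi(n-2))$.
\end{Lemma}

\textit{Proof:}
Let $A(x)=\prod_j(1+n_j^2x)^{-1/2}$. Fourier inversion gives
\[
|f'|\le\frac1\pi\int_0^\infty\xi A(\xi^2)\,d\xi=\frac1{2\pi}\int_0^\infty A(x)\,dx.
\]
Put $u_j=n_j(1+n_j^2x)^{-1/2}$, $v=(1+x)^{-1/2}$, $s=\sum_ju_j-2v$ and $V=A/(vs)$. Since $u_j\ge v$, we have $s>0$. Also $u_j'=-u_j^3/2$, $v'=-v^3/2$ and $A'/A=-\sum_ju_j^2/2$. Therefore
\begin{align*}
s\Big(-\frac{2V'}V-vs\Big)&=s\Big(\sum_ju_j^2-v^2-vs\Big)-\sum_ju_j^3+2v^3\\
&=\sum_ju_j(u_j-v)(s-u_j-v).
\end{align*}
Each term is nonnegative, because $s-u_j-v=\sum_{i\ne j}u_i-3v\ge(T-4)v$. Hence $A\le-2V'$, and $\int_0^\infty A\le2V(0)=2/(n-2)$.\qed

\textit{Proof of Theorem~\ref{thm:margin}:}
We treat two tiers (Step 1), three tiers (Step 2), the remaining cases with $n\le5$ (Step 3), and all other cases (Step 4). Every function is evaluated at $z$. Note that $P''<0$.

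\emph{Step 1:} If $T=2$, then $M=nP'-n_1n_2P''$, and $n_1n_2\ge n-1$.

\emph{Step 2:} Let $T=3$. Call the smallest size $b$ and the other two $a$ and $c$. Since $1+b\sigma\ge2$, inequality (\ref{eq:jensen}) with $k=2$ gives
\[
(1-b\partial)^2P'\ge\tfrac12(1+b\sigma)^2P'\ge(1-b\partial)P'.
\]
That is, $bP'''-P''\ge0$. By (\ref{eq:M}),
\[
M=nP'-b(n-b)P''+ac\,(bP'''-P'')\ge nP'-(n-1)P''.
\]

\emph{Step 3:} Let $T\ge4$ and $n\le5$. For $1\le k\le T-1$, inequality (\ref{eq:jensen}) with $b=1$ gives $m_k\ge2^{k-1}(T-1)_k(T-1)^{-k}m_1$. Up to order, there are three lists of sizes:
\begin{align*}
(1,1,1,1):&\quad M-m_0=m_1+m_2+m_3\ge\big(1+\tfrac43+\tfrac89\big)m_1\ge3m_1,\\
(1,1,1,2):&\quad M-m_0=m_1+m_2+2m_3\ge\big(1+\tfrac43+\tfrac{16}9\big)m_1\ge4m_1,\\
(1,1,1,1,1):&\quad M-m_0=m_1+\dots+m_4\ge\big(1+\tfrac32+\tfrac32+\tfrac34\big)m_1\ge4m_1.
\end{align*}

\emph{Step 4:} Let $T\ge4$ and $n\ge6$. Choose $t$ with $f'(t)=\sigma f(t)$. Log-concavity gives $f(s)\le f(t)e^{\sigma(s-t)}$ for all $s$. Hence $F(t)\le f(t)/\sigma\le f(t)\le f'(t)$. By Lemma~\ref{lem:fourier},
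\[
F(t)+nf(t)+(n-1)f'(t)\le2nf'(t)\le\frac{2n}{\pi(n-2)}\le\frac3\pi<1.
\]
Subtracting $F(t)$ and dividing by $f(t)$, we obtain
\begin{equation}\label{eq:psibig}
\psi(\sigma)\ge n+(n-1)\sigma\qquad(\sigma\ge1).
\end{equation}
The result follows from Lemma~\ref{lem:psi}.\qed

\textit{Proof of Theorem~\ref{thm:pushpull}:}
We compare push first with the given model (Step 1) and then with pull (Step 2). Write $P_{push}=P-M_{push}$.

\emph{Step 1:} The given model has $T\ge2$, so demand is regular for $(1,1)$ by Lemma~\ref{lem:jensen}. Thus (\ref{eq:stage}) applies to push even if push is not regular. Its equilibrium outcomes are the $z$ with $P_{push}(z)+r\ge0$, with equality if $z>0$.

Theorem~\ref{thm:margin} gives $P_{push}\ge P_T$ everywhere, so $P_{push}(z^*)+r\ge0$. The least $z$ with $P_{push}(z)+r\ge0$ therefore exists, and it is an equilibrium outcome. Any equilibrium outcome $z>0$ of push satisfies
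\[
P_T(z)\le P_{push}(z)=-r\le P_T(z^*).
\]
Hence $z\le z^*$.

\emph{Step 2:} Since $P''<0$, the function $P_{pull}=P-nP'$ increases strictly and exceeds $P_{push}$. Also $r^*=-P_{push}(\alpha_{n-1})$. If $r\ge r^*$, then $z_{push}\le\alpha_{n-1}\le z_{pull}$. If $r\le r^*$, then $z_{push}\ge\alpha_{n-1}$ and $P_{pull}(z_{push})+r>0$, so $z_{pull}\le z_{push}$. Step 1 covers all the other models.\qed

\textit{Proof of Corollary~\ref{cor:pay}:}
Consumer surplus decreases in $z$. So does the IoTSP's payoff, which is $P'(z)e^{-z}$ in both models. The total payoff $(P(z)+r)e^{-z}$ is nonincreasing on the half-line where $P-P'+r\ge0$, and this half-line contains both outcomes.\qed

\subsection{Proofs of Results in Section~\ref{sec:conf}}
\textit{Proof of Lemma~\ref{lem:conf}:}
Fix an equilibrium. We claim that a provider in tier $j$ that quotes $x$ expects the outcome
\begin{equation}\label{eq:form}
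\min\{z\ge\zeta:\ R_{j-1}(z)\ge x+\beta\},
\end{equation}
with zero demand if the set is empty. The constants $\zeta\ge0$ and $\beta$ depend on the provider. In tier $1$ the claim holds with $\zeta=0$ and $\beta$ equal to the sum of the other prices quoted to the end-users.

Suppose that it holds for a provider in tier $j$. Let $\zeta'$ be the outcome at $x=0$, which exists because equilibrium demand is positive. Let $c$ be the sum that the provider observes, less $r$ if it is the IoTSP. The highest price that induces $z\ge\zeta'$ is $R_{j-1}(z)-\beta$. It earns $(R_{j-1}(z)-\beta-c)e^{-z}$, whose derivative is $(\beta+c-R_j(z))e^{-z}$.

If $\beta+c\ge\bar p$, positive demand means a loss, and the provider chooses zero demand. Otherwise its unique best outcome is $\min\{z\ge\zeta':R_j(z)\ge\beta+c\}$. This proves (\ref{eq:form}) for its suppliers. It also shows that a price inducing $z$ is a best response exactly when it is the highest such price and its margin $y$ satisfies
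\begin{equation}\label{eq:br}
y\ge m_{j-1}(z),\quad\text{with equality if }z>\zeta'.
\end{equation}
The lemma follows.\qed

\textit{Proof of Theorem~\ref{thm:conf}:}
We solve $H_k$ (Step 1), bound sums of margins (Step 2), compare a general model with $H_k$ (Step 3), and rank the $H_k$ (Step 4).

Put $a_j=2^j(n-1)_j/(n-1)^j$. By (\ref{eq:jensen}) and concavity,
\[
m_1\ge2m_0,\qquad m_j\ge a_jm_1/2\quad(1\le j\le n-1).
\]
As $n\ge3$, we have $a_2\ge2$ and so $m_2\ge m_1$. Since $m_j'=m_j-m_{j+1}$, both $m_0$ and $m_1$ are nonincreasing. Thus in each inequality of (\ref{eq:Hk}), the left side minus the right side increases strictly. Both hold for large $z$: if $\bar p=\infty$ this is clear, and otherwise $m_0,m_1\to0$ by Lemma~\ref{lem:rep}. Hence $z_k$ is the only point at which both hold and at least one is tight.

\emph{Step 1:} Take an equilibrium of $H_k$ with outcome $z$. By (\ref{eq:br}), each of the other $n-1-k$ members of tier $1$ quotes $m_0(z)$. So the IoTSP quotes $p_I=P(z)-(n-1-k)m_0(z)\ge0$. Summing (\ref{eq:br}) over all providers gives the second inequality in (\ref{eq:Hk}). If $p_I=0$, the first inequality is tight. If $p_I>0$, then $z>\zeta'$ for every provider, and the second is tight. Hence $z=z_k$.

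Conversely, use these tier $1$ prices at $z=z_k$. If $k\ge1$, let each supplier quote $(P(z)+r-(n-k)m_0(z))/k$, and let the IoTSP best respond to every sum. Its margin on the path is then $m_0(z)$, so each supplier quotes the highest price that induces $z$. If $p_I>0$, condition (\ref{eq:br}) holds with equality for everyone. If $p_I=0$, then $\zeta'=z$ for the IoTSP and its suppliers, and their condition (\ref{eq:br}) follows from (\ref{eq:Hk}). So this is an equilibrium.

\emph{Step 2:} Let $J$ be a set of providers which contains, with each member, the provider that this member bills, if any. Suppose that $N$ members lie outside tier $1$. We claim that the sum of $a_{j-1}$ over these members, where $j$ is the member's tier, is at least $2N$.

First,
\begin{equation}\label{eq:asum}
\sum_{j=1}^{n-1}(a_j-2)\ge0.
\end{equation}
For $n=3$, $a_1=a_2=2$. For $n=4,5$, see Step 3 of the proof of Theorem~\ref{thm:margin}. For $n\ge6$, the chain has $f'=f$ at $t=(n-1)/2$, where $\bar F/f=\sum_{j=0}^{n-1}a_j$. So (\ref{eq:asum}) is (\ref{eq:psibig}) at $\sigma=1$.

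Now let $N\ge1$, and let the deepest tier that meets $J$ be $l+1$. Each of the indices $1,\dots,l$ occurs in the sum, and $N\le n-1$. The sequence $a_j$ is unimodal, with $a_1=2$. If $a_l\ge2$, every term is at least $2$. Otherwise every term is at least $a_l$, and $a_j\le a_l<2$ for $j>l$. The sum minus $2N$ is then at least
\[
\sum_{j=1}^l(a_j-2)+(N-l)(a_l-2)\ \ge\ \sum_{j=1}^{n-1}(a_j-2)\ \ge\ 0.
\]
This proves the claim. By Lemma~\ref{lem:conf}, the equilibrium margins of these $N$ members sum to at least $Nm_1(z)$.

\emph{Step 3:} Take an equilibrium of the given model, with outcome $z$. Apply Step 2 to the set of all providers. Since $k\le n-n_1$ and $m_1\ge m_0$,
\[
P(z)+r\ge n_1m_0(z)+(n-n_1)m_1(z)\ge(n-k)m_0(z)+km_1(z).
\]
Next apply Step 2 to the $n-1-k$ providers other than the IoTSP and its direct or indirect suppliers. Their margins sum to $P(z)-p_I\le P(z)$, so $P(z)\ge(n-1-k)m_0(z)$. Thus (\ref{eq:Hk}) holds and $z\ge z_k$.

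\emph{Step 4:} Write $z_k=\max\{\alpha_{n-1-k},\eta_k\}$, where $\eta_k$ is the least $z\ge0$ that satisfies the second inequality in (\ref{eq:Hk}). The $\alpha_l$ increase strictly in $l$. Also $\eta_k\ge\eta_{k-1}$, strictly so if $\eta_k>0$.

Let $1\le k\le n-1$. At $z=\alpha_{n-k}>0$, the second inequality for $H_k$ reads $r\ge\theta_k$. There are three cases.
\begin{itemize}
\item If $r>\theta_k$, then $z_k<\alpha_{n-k}\le z_{k-1}$.
\item If $r=\theta_k$, then $z_k=\alpha_{n-k}=z_{k-1}$.
\item If $r<\theta_k$, then $z_k=\eta_k>z_{k-1}$.
\end{itemize}
Finally, $\theta_k$ increases strictly in $k$ because $m_1$ is positive and nonincreasing. Together with Step 3, this proves part 3.\qed

\subsection{Proofs of Results in Section~\ref{sec:comp}}
We first bound the curvature of $\log f$, and then construct the demand curves used to prove sharpness.

\begin{Lemma}\label{lem:curv}
If $T\ge2$, then $\psi(0)\ge K_n$.
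\end{Lemma}

\textit{Proof:}
Let $\lambda=f'/f$. We prove a differential inequality for $\lambda$ (Step 1) and integrate it (Step 2).

\emph{Step 1:} Fix $t$ with $\lambda=\lambda(t)\le0$. We show that
\begin{equation}\label{eq:curv}
-\lambda'(t)\le(1+\lambda)^2/(n-1).
\end{equation}
Let $h(s)$ be the density proportional to $e^{-\lambda s}f(s)$. It is the density of $\sum_j\mu_jE_j$, where $\mu_j=n_j/(1+n_j\lambda)\ge n_j/(1+\lambda)>0$. Its maximum is at $t$, and $h''(t)/h(t)=\lambda'(t)$.

Let $h_j$ be the convolution of $h$ with the exponential density of mean $\mu_j$, so that $\mu_jh_j'=h-h_j$. Differentiating the Laplace transform of $h$ gives $sh(s)=\sum_j\mu_jh_j(s)$. Differentiating this identity twice,
\[
h+sh'=\sum_j(h-h_j),\qquad 2h'+sh''=\sum_j\Big(h'-\frac{h-h_j}{\mu_j}\Big).
\]
Put $\mu=\sum_j\mu_j$ and $\omega_j=1-h_j(t)/h(t)$. Then $\omega_j\ge0$, since $h(t)$ is the maximum of $h$. At $s=t$ the three identities give
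\[
\sum_j\omega_j=1,\qquad t=\sum_j\omega_j(\mu-\mu_j),\qquad -t\lambda'(t)=\sum_j\frac{\omega_j}{\mu_j}.
\]
Since $1\le n_j\le n-1$,
\[
\mu_j(\mu-\mu_j)\ge\frac{n_j(n-n_j)}{(1+\lambda)^2}\ge\frac{n-1}{(1+\lambda)^2}.
\]
Using this to bound $1/\mu_j$ in the last sum yields (\ref{eq:curv}).

\emph{Step 2:} Let $t_0$ be the mode of $f$. By (\ref{eq:curv}), the derivative of $1/(1+\lambda)$ is at most $1/(n-1)$ on $[t_0,\infty)$. Hence $\lambda(t_0+s)\ge(1+s/(n-1))^{-1}-1$. Integrating,
\[
\psi(0)=\int_0^\infty\frac{f(t_0+s)}{f(t_0)}\,ds\ge\int_0^\infty\Big(1+\frac s{n-1}\Big)^{n-1}e^{-s}\,ds=K_n.
\]
This completes the proof.\qed

\begin{Lemma}\label{lem:bump}
Let $T\ge2$ and $\rho\ge0$. There is a sequence of demands, each regular for $T$ tiers of size one and with $\sigma\ge\rho$, along which
\[
\frac{m_k(0)}{m_0(0)}\to\frac{(T-1)_k}{(T-1)^k}(1+\rho)^k\qquad(0\le k\le T-1).
\]
\end{Lemma}

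\textit{Proof:}
Let $\tau=(T-1)/(1+\rho)$. In Lemma~\ref{lem:rep}, take $w(z)=\phi(z)+\epsilon e^{-(1+\rho)z}$, where $\phi$ is a smooth probability density supported in $[\tau-\epsilon,\tau]$. On $(0,\tau]$ we have $f'/f=(T-1)/t-1\ge\rho$. So $\phi$ contributes a nonnegative amount to $-P''-\rho P'$. So does the second term, which adds a multiple of $e^{-(1+\rho)z}$ to $P'$. As $\epsilon\to0$, (\ref{eq:rep}) gives $m_k(0)\to f_{k+1}(\tau)=(T-1)_k\tau^{-k}f(\tau)$.\qed

\textit{Proof of Theorem~\ref{thm:K}:}
We treat log-concave demand (Step 1), concave demand (Step 2) and sharpness (Step 3).

\emph{Step 1:} With public prices, $P(z)+r\ge M(z)$ by Theorem~\ref{thm:eq}. If $T=1$, then $M=nP'\ge K_nP'$. If $T\ge2$, Lemmas~\ref{lem:psi} and \ref{lem:curv} give $M\ge\psi(0)P'\ge K_nP'$.

With confidential prices, list the providers in order of tier. The $i$th one lies in a tier $j\le i$. The numbers $(n-1)_k/(n-1)^k$ are nonincreasing in $k$. By Lemma~\ref{lem:conf} and (\ref{eq:jensen}), the $i$th margin is thus at least $(n-1)_{i-1}(n-1)^{1-i}P'(z)$. These bounds sum to $K_nP'(z)$.

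\emph{Step 2:} Let demand be concave. For $k<n-1$, the model $H_k$ is never free, because $\alpha_{n-1-k}>0$. By Theorems~\ref{thm:pushpull} and \ref{thm:conf}, a free covered equilibrium therefore implies a free service under push. Hence $r\ge M_{push}(0)\ge(2n-1)P'(0)$.

\emph{Step 3:} Under linear demand, push is free at $r=(2n-1)P'(0)$. For log-concave demand, use Lemma~\ref{lem:bump} with $T=n$ and $\rho=0$. The chain is free at $r=M(0)$, and $M(0)/P'(0)\to K_n$.\qed

\textit{Proof of Theorem~\ref{thm:limits}:}
Step 1 proves part 1, Steps 2 and 3 prove part 2, and Step 4 proves part 3. By Lemma~\ref{lem:conf}, when the chain is regular, every equilibrium of $H_k$ satisfies (\ref{eq:Hk}), whether or not demand is concave.

\emph{Step 1:} Use Lemma~\ref{lem:bump} with $T=3$. Since $(1+\rho)^2/2<1+\rho$, we may choose a demand with $m_2(0)<m_1(0)$. At $r=m_0(0)+m_1(0)+m_2(0)$ the chain is free. At $z=0$, the first inequality of (\ref{eq:Hk}) fails for $k<2$, and the second fails for $k=2$.

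\emph{Step 2:} Let $S$ and $f$ be those of the chain, so that $S$ has mean and variance $n$. Put $\tau_0=n-1-\sqrt n$ and $L=\sqrt n-1$. Then $Lf'\ge f$ on $(0,\tau_0]$. Let $\phi$ be a smooth probability density supported in $[\tau_0-\epsilon,\tau_0]$, with distribution function $\Phi$. In Lemma~\ref{lem:rep} take
\[
w=\Phi+L\phi+\epsilon+B,
\]
where $B\ge0$ is smooth and supported in $(0,\delta)$.

The part $\Phi+L\phi$ contributes to $P'(z)$ the $\phi$-average over $\tau$ of
\[
\bar F(\tau-z)+Lf(\tau-z).
\]
This function of $z$ has derivative $(f-Lf')(\tau-z)\le0$ and equals $1$ for $z\ge\tau$. Its integral from $0$ to $z$ is at most $z+L$. Since $f$ increases on $[0,\delta]$, the contribution of $B$ to $P'$ is nonincreasing, and it vanishes on $[\delta,\infty)$. Scale $B$ so that this contribution has integral $3\sqrt n-r$. Then demand is log-concave, and
\begin{equation}\label{eq:ex}
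P'\ge1+\epsilon,\qquad P(\delta)+r\ge3\sqrt n,\qquad P(z)+r\le(1+\epsilon)z+4\sqrt n.
\end{equation}
By (\ref{eq:rep}) and $\E(S-n)_+\le\sqrt n/2$,
\[
M(\delta)\le\E(S-\tau_0+\epsilon+\delta)_++L+\epsilon n\le\tfrac52\sqrt n+\delta+(n+1)\epsilon.
\]
For small $\epsilon$ this is at most $3\sqrt n$, so the chain has $z^*\le\delta$. An equilibrium of $H_k$ has $P(z)+r\ge nP'(z)$, by (\ref{eq:Hk}) and $m_1\ge m_0$. By (\ref{eq:ex}), it has $z\ge n-4\sqrt n$.

\emph{Step 3:} Let demand be log-concave, so that $P$ is concave. Then $P(z)\ge zP'(z)$, and hence $\alpha_{n-1}\le n-1$. Let $z$ be a covered outcome and $z'=z+n-1$. By Theorem~\ref{thm:K}, $P(z)+r\ge P'(z)$. Therefore
\[
P(z')+r\ge P(z)+r+(n-1)P'(z')\ge nP'(z').
\]
Pull is regular, so Theorem~\ref{thm:eq} gives $z_{pull}\le z'$.

\emph{Step 4:} Use Lemma~\ref{lem:bump} with $T=4$ and $\rho=1$. At $z=0$, the ratios $(m_1,m_2,m_3)/m_0$ tend to $(2,8/3,16/9)$. For the sizes $(1,1,1,4)$, the ratio $M(0)/m_0(0)$ thus tends to $115/9$. For push it tends to $13>115/9$. Choose a demand with $M(0)<M_{push}(0)$ and put $r=M(0)$. Regularity for $(1,1,1,1)$ makes (\ref{eq:stage}) valid for the top tier of both models. The outcome $z=0$ satisfies it for $(1,1,1,4)$ and violates it for push.\qed

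\end{document}
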